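# The Optimal PAC-Bayesian Bound for Non-Convex Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a data-dependent sampling distribution can make stochastic gradient descent (SGD) overfit a smooth, non-convex objective. Suppose SGD takes $T$ steps of size at most $a/t$ on $n$ examples, with a sampling distribution at KL divergence at most $K\ge1$ from uniform. We construct problems whose generalization error has order
$$
\frac{(T^{2a}p)^{1/(2+2a)}}{n}+\sqrt{\frac pn},\qquad p=\min\big\{K,\;T^{2a/(1+2a)}\ln n\big\},
$$
truncated at 1, and we prove a corresponding PAC-Bayesian upper bound, in which confidence $1-\delta$ adds only $\ln(1/\delta)$ to $p$. For $T\ge\sqrt n$, the bounds match up to a constant whenever the rate is polynomially small in $n$, and up to one logarithm otherwise. The upper bound answers a question of London (2017). The lower bound shows that its dependence on the divergence, including the point where that dependence stops, cannot be improved.

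## 1 Introduction

SGD is often run with a sampler that looks at the data before choosing the next example. London [11] proposed to analyze such samplers by placing a PAC-Bayesian prior and posterior on the sequence of sampled indices. For strongly convex objectives and $T=\Theta(n)$, he obtained a bound of order $\sqrt{(\mathrm{KL}+\ln(1/\delta))/n}$. For non-convex objectives, he used the stability analysis of Hardt et al. [8] and obtained a bound that is polynomial in $1/\delta$ and in the $\chi^2$ divergence. He left open whether the non-convex case admits polylogarithmic dependence on $1/\delta$. Zhou et al. [18] later replaced strong convexity with convexity. For non-convex SGD with uniform sampling, Yuan and Li [16] obtained logarithmic confidence dependence by selecting among several runs.

In this paper, we identify the best possible dependence on the KL divergence under London's non-convex assumptions. Our main result is a lower bound with three regimes. When the divergence $K$ is small, the sampler can use it to make SGD memorize far more than $K$ examples, and the error grows like $K^{1/(2+2a)}$. When it is moderate, the classical rate $\sqrt{K/n}$ is attained. When it is large, the error saturates, because the step sizes limit how much information a sampler can put into the hypothesis.

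The first regime is the least familiar. Our sampler draws almost all of its indices uniformly. It steers a few of them so that the early examples form a codeword of an error-correcting code. Codewords are far apart, so a smooth objective can amplify their differences sooner than it could amplify the difference made by a single example.

We also prove a matching upper bound, which needs neither convexity nor hyperparameter stability and does not depend on the dimension. One consequence is a threshold: for $T=n$, London's strongly convex rate holds for all smooth, Lipschitz objectives and all step sizes below $a/t$ if and only if $a\le1$.

## 2 Preliminaries

Let $S=(z_1,\dots,z_n)$, with $n\ge3$, be drawn i.i.d. from a distribution $\mathbb D$ on $\mathcal Z$, and write $[n]=\{1,\dots,n\}$. Given indices $\theta=(i_1,\dots,i_T)\in[n]^T$, SGD starts from a fixed $h_0\in\mathbb R^d$, computes
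$$
h_t=h_{t-1}-\eta_t\nabla F(h_{t-1},z_{i_t}),
$$
and returns $A(S,\theta)=h_T$. The output is evaluated by a loss $L$, which may differ from the objective $F$.

**Definition 1 (Admissible Problem).** Fix $a>0$. A problem $(\mathbb D,L,F,h_0,(\eta_t))$ is *admissible* if, for every $z$, the function $L(\cdot,z)$ is 1-Lipschitz with values in $[0,1]$; the function $F(\cdot,z)$ is 1-Lipschitz and 1-smooth (its gradient is 1-Lipschitz); and $\eta_t\in[0,a/t]$ for all $t$.

These are the assumptions of [11, Proposition 2] in normalized units. For an $M$-bounded loss, Lipschitz constant $\lambda$, smoothness $\beta$ and steps at most $\eta/t$, rescaling gives $a=\beta\eta$ and multiplies our upper bounds by $\max\{M,\lambda^2/\beta\}$.

Let $\bar L(h,z)=\mathbb E_{z'\sim\mathbb D}L(h,z')-L(h,z)$. The *generalization error* of a sequence $\theta$, and of a distribution $\mathbb Q$ on sequences, is
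$$
G(S,\theta)=\frac1n\sum_{i=1}^n\bar L(A(S,\theta),z_i),\qquad G(S,\mathbb Q)=\mathbb E_{\theta\sim\mathbb Q}G(S,\theta).
$$
A *prior* $\mathbb P$ on $[n]^T$ is fixed before $S$ is drawn, while a *posterior* may depend on $S$. Our results use the quantities
$$
\tau(p)=(T^{2a}p)^{\frac1{2+2a}},\qquad
\rho(p)=\min\Big\{1,\frac{\tau(p)}n+\sqrt{\frac pn}\Big\},\qquad
k_*=T^{\frac{2a}{1+2a}},\qquad K_*=k_*\ln n.
$$
The function $\rho$ is concave and nondecreasing, with $\rho(0)=0$. Throughout, $c$ and $C$ denote positive constants that depend only on $a$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

### 2.1 Relationship to Stability-Based Bounds

Hardt et al. [8] bound the stability of uniformly sampled SGD, and hence its expected generalization error, by $O(\tau(1)/n)$. Inserting this into [11, Theorem 1] gives
$$
G(S,\mathbb Q)\le C\sqrt{\frac{\chi^2(\mathbb Q\|\mathbb P)+1}{\delta}\cdot\frac{\tau(1)}n}.\tag{1}
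$$
Zhang et al. [17] study the tightness of stability bounds for the exact schedule $\eta_t=a/t$. They do not treat tails or posteriors, and our lower bounds use other schedules below $a/t$.

For a $\gamma$-uniformly stable algorithm, the $p$-th moment norm of the generalization error is $O(\gamma p+\sqrt{p/n})$. This was proved up to logarithms by Feldman and Vondrák [7] and Bousquet et al. [2], and without them by Nguyen-Cung and Nguyen [12]. The term $\gamma p$ is necessary in general [4, 12]. Applied to the loss averaged over the prior, these results control $G(S,\mathbb P)$ with high probability, but that does not control other posteriors.

Step $t$ of SGD has sensitivity of order $\gamma_t=T^a/t^{1+a}$. Informally, the general theory treats an example as memorized if it arrives while $\gamma_tp\ge1$. Our results identify the correct condition as $\gamma_t\sqrt p\ge1$, which is $t\le\tau(p)$.

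## 3 Stability Under Subsampling

To gain this square root, we use a property that general stable algorithms lack: when a random part of the input is removed and the rest is reweighted, the resulting errors partly cancel. This idea underlies Maurey's empirical method [14]. Both propositions below hold for every dataset. Their proofs are in Appendix A.

### 3.1 Dropping Examples

Fix $\theta$ and $p\ge2$. Define the *weight* of index $i$ by
$$
\omega_i=\sum_{t:\,i_t=i}\big(\tau(p)/t\big)^{1+a/2}.
$$
Given $I\subseteq[n]$ and $q\in(0,1/2]$, let $B$ contain each element of $I$ independently with probability $q$. Put $\xi_i=\mathbf 1\{i\notin B\}/(1-q)$ for $i\in I$, and $\xi_i=1$ otherwise. Let $h^B$ be the output of SGD with indices $\theta$ and step sizes $\eta_t\xi_{i_t}$. It does not depend on the examples indexed by $B$.

**Proposition 1.** *Suppose $|I|=N$, that $\omega_i<\omega\le1$ for all $i\in I$, and that $1\le qN\le p/\omega^2$. For every admissible problem and every $S$,*
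$$
\big(\mathbb E_B\|h^B-A(S,\theta)\|^2\big)^{1/2}\le C\omega\sqrt{qN/p}.
$$

### 3.2 Merging Steps

A long run can also be imitated by a short one.

**Proposition 2.** *For every admissible problem and integer $k\ge k_*$, there is a schedule of at most $2k$ step sizes, independent of $S$ and $\theta$, with the following property. Let $A_k$ denote SGD with that schedule. For every $S$ and $\theta$, some index sequence $\theta'$ satisfies*
$$
\|A_k(S,\theta')-A(S,\theta)\|\le C(k_*/k)^{a+1/2}.
$$
*For $k\ge T$, one can take $A_k=A$.*

Short index sequences have been used to cover the outputs of contractive SGD [13, 15], which forgets its early steps. Here the updates may expand distances, so we keep the early steps and merge the late ones.

## 4 Generalization Bounds

We state the upper bounds first, since they give the rate that the lower bounds must reach. All three theorems hold for every admissible problem and are proved in Appendix B.

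**Theorem 1.** *For every fixed $\theta$ and $p\ge2$, we have $\|G(S,\theta)\|_p\le C\rho(p)$.*

The proof uses a dyadic leave-out decomposition, as in [2, 7]. We choose the left-out sets at random, so Proposition 1 controls the distance between consecutive hypotheses even on atypical datasets.

The next result combines Proposition 2 with sample compression [10] and chaining.

**Theorem 2.** *For any $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$,*
$$
\max_{\theta\in[n]^T}|G(S,\theta)|\le C\sqrt{\frac{K_*+\ln(1/\delta)}n}.
$$

A change of measure then answers London's question.

**Theorem 3.** *Fix any prior $\mathbb P$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every posterior satisfies*
$$
\mathbb E_{\theta\sim\mathbb Q}|G(S,\theta)|\le C\rho\Big(\min\{\mathrm{KL}(\mathbb Q\|\mathbb P),K_*\}+\ln\frac e\delta\Big).\tag{2}
$$
*Moreover, for any rule $S\mapsto\mathbb Q_S$, with probability at least $1-\delta$ over $S$ and a single draw $\theta\sim\mathbb Q_S$,*
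$$
|G(S,\theta)|\le C\rho\Big(\min\Big\{\Big(\ln\frac{\mathbb Q_S(\theta)}{\mathbb P(\theta)}\Big)_+,K_*\Big\}+\ln\frac e\delta\Big).\tag{3}
$$

Compared with (1), the bound (2) uses KL in place of $\chi^2$, uses $\ln(1/\delta)$ in place of $1/\delta$, and is linear in the stability coefficient $\tau(1)/n$. Neither the prior nor the posterior has to be a product measure. For example, the prior may be random reshuffling.

## 5 Lower Bounds

We now show that every regime of (2) occurs. From here on, $\mathbb P$ is uniform on $[n]^T$. Proofs are in Appendix C.

**Theorem 4.** *Let $T\ge\sqrt n$, $K\ge1$ and $\epsilon\in(0,1/2]$, and put*
$$
g=c\,\epsilon\min\big\{\rho(\min\{K,K_*\}),\,n^{-\epsilon}\big\}.
$$
*There is an admissible problem, with $L=F$ and nonincreasing step sizes, such that with probability at least $1/4$ over $S$,*
$$
\mathbb P\{\theta:G(S,\theta)\ge g\}\ge e^{-K}.
$$
*For each such $S$, conditioning $\mathbb P$ on this event gives a posterior with $\mathrm{KL}(\mathbb Q\|\mathbb P)\le K$ and $G(S,\mathbb Q)\ge g$.*

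If the rate is $O(n^{-\epsilon})$ for a fixed $\epsilon$, Theorem 4 matches (2) at constant confidence up to a constant factor. In all other cases, taking $\epsilon$ of order $1/\ln n$ loses only a factor $O(\ln n)$. The confidence dependence of (3) is sharp in the same sense, already for uniform sampling.

**Corollary 1.** *Let $T\ge\sqrt n$, $\epsilon\in(0,1/2]$ and $0<\delta\le e^{-3}$. For some admissible problem, with probability greater than $\delta$ over $S$ and $\theta\sim\mathbb P$,*
$$
G(S,\theta)\ge c\,\epsilon\min\{\rho(\ln(1/\delta)),\,n^{-\epsilon}\}.
$$

When $T=n$, we can take $\epsilon=1/(4+8a)$ for every $K$. The worst-case error at constant confidence is then as follows, up to constants that depend only on $a$.

| KL budget | Worst-case generalization error |
|---|---|
| $1\le K\le n^{1-1/a}$ (for $a>1$) | $(K/n^2)^{1/(2+2a)}$ |
| $\max\{1,n^{1-1/a}\}\le K\le n^{2a/(1+2a)}\ln n$ | $\sqrt{K/n}$ |
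| $K\ge n^{2a/(1+2a)}\ln n$ | $n^{-1/(2+4a)}\sqrt{\ln n}$ |

For $a\le1$, the bound (2) recovers the rate of [11, Corollary 1] without convexity. For $a>1$, the first row shows that this is impossible.

Longer runs are more sensitive to the sampler. Suppose $n^{1+1/(2a)}\le T\le n^{1+1/a}$, and let $K_0=n^{2+2a}/T^{2a}$. A budget of $K_0$ can produce error $\Omega(1/\ln n)$, whereas $K+1=o(K_0)$ forces the error to vanish.

### 5.1 An Objective That Decodes Its Input

Let $\mathcal Z=\{\pm1\}^J\times\mathcal Z'$ be finite, with $|\mathcal Z|\ge n$, and let $\mathbb D$ be uniform. Write $\sigma_j(z)$ for the $j$-th sign of $z$. For sets $X,X'\subseteq\mathcal Z$, let $d_H(X,X')$ be the size of their symmetric difference.

**Definition 2 (Separated Code).** Families $\mathcal C_1,\dots,\mathcal C_J$ of subsets of $\mathcal Z$ form an *$r$-separated code* if $d_H(X,X')\ge r$ whenever $X\in\mathcal C_j$, $X'\in\mathcal C_{j'}$ and $j\ne j'$.

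For an integer $s\ge1$, a separation $r\in[1/2,s]$ and a drop factor $\Lambda\ge1+a$, consider the schedule
$$
\eta_t=\begin{cases}a/s,&t\le s,\\ a/(t+\Lambda s),&s<t\le T',\\ 0,&t>T',\end{cases}
\qquad T'=\Big\lceil C_1\Lambda s\,(s/\sqrt r)^{1/a}\Big\rceil.\tag{4}
$$

**Proposition 3.** *There is a constant $C_1$ such that the following holds whenever $T'\le T$. For every $r$-separated code, there is an admissible problem with $L=F$ and schedule (4) for which*
$$
G(S,\theta)\ge\frac1{3200\,n}\sum_{i=1}^n\sigma_j(z_i)
$$
*whenever:*

1. *the set $X=\{z_{i_1},\dots,z_{i_s}\}$ belongs to $\mathcal C_j$; and*
2. *$\sum_{t>s:\,z_{i_t}=z}\eta_t\le a/(2s)$ for every $z\in\mathcal Z$.*

The objective records the first $s$ examples in separate coordinates, at amplitude of order $1/s$. Records from different families are then at distance $\Omega(\sqrt r/s)$. The objective converts the record into a displacement of that size in a single coordinate, which negative curvature amplifies to a constant. The drop in step size prevents later examples from corrupting the record.

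We apply Proposition 3 to two codes. In the first, $j$ is the sign with the largest sum over $X$. Steering $O(K)$ draws gives it a lead of order $K$, so $r$ is of order $K$ and $s$ can be of order $\tau(K)$. In the second, all $s$ draws are steered to point to the sign with the largest sum over $S$. Using exponentially many random features to create an empirical bias follows earlier lower bounds for empirical risk minimization [6] and abstract stable algorithms [4]. Here the feature must be found by smooth SGD within a KL budget.

## 6 Conclusions and Future Work

We characterized the worst-case cost of data-dependent sampling for non-convex SGD with step sizes at most $a/t$. Three questions remain open. Our construction uses very high dimension and a drop in step size, so the exact schedule $\eta_t=a/t$ may obey a better bound. We proved that the confidence dependence is sharp for single draws, but it might be improvable for the average $G(S,\mathbb Q)$. Finally, a logarithmic gap remains when the error is nearly constant.

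## A Proofs from Section 3

We use a discrete Grönwall inequality.

**Lemma 1.** *Suppose $\Delta_0=0$ and $\Delta_t=\Delta_{t-1}+r_t+e_t$, where $\|r_t\|\le\mu_t\|\Delta_{t-1}\|$ and $\mu_t\ge0$. With $E_t=\sum_{u\le t}e_u$,*
$$
\|\Delta_m\|\le\|E_m\|+\sum_{t=1}^m\mu_t\|E_{t-1}\|\prod_{u=t+1}^m(1+\mu_u).
$$

*Proof.* Unroll the inequality $\|\Delta_t-E_t\|\le(1+\mu_t)\|\Delta_{t-1}-E_{t-1}\|+\mu_t\|E_{t-1}\|$. ∎

### A.1 Proof of Proposition 1

Write $\tau=\tau(p)\ge1$, and note that $\tau^{-1}(T/\tau)^a=p^{-1/2}$. Since $\omega_i<1$, no index in $I$ is visited at a time $t\le\tau$. We may therefore assume $\tau<T$. For $i\in I$,
$$
\sum_{u\le t:\,i_u=i}\eta_u\le b_t:=\frac{a\omega}{\tau}\Big(\frac t\tau\Big)^{a/2},
\qquad\text{and}\qquad b_T\le\frac{a\omega}{\sqrt p}.
$$

Apply Lemma 1 to the difference between the modified and original runs, with
$$
\mu_t=\eta_t\xi_{i_t},\qquad e_t=-\eta_t(\xi_{i_t}-1)\nabla F(h_{t-1},z_{i_t}).
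$$
Here $h_{t-1}$ is the original iterate, which does not depend on $B$. Thus $E_t=\sum_{i\in I}(\xi_i-1)v_{i,t}$ for fixed vectors of norm at most $b_t$, and $E_t=0$ for $t\le\tau$. The variables $\xi_i-1$ are independent and centered, are bounded by 1 in absolute value, and have variance at most $2q$. Since $qN\ge1$,
$$
\mathbb E\|E_t\|^4\le\big(3(2qN)^2+2qN\big)b_t^4\le16(qN)^2b_t^4.\tag{5}
$$

Next, $1+\eta\xi\le(1+\eta)\exp\big((\xi-1)\eta/(1+\eta)\big)$. Hence
$$
\prod_{u>t}(1+\mu_u)\le(T/t)^a\exp\Big(\sum_{i\in I}(\xi_i-1)b'_{i,t}\Big)
$$
for fixed numbers $b'_{i,t}\in[0,b_T]$. For $\lambda\ge0$ and $v=\lambda/(1-q)$,
$$
\mathbb Ee^{\lambda(\xi_i-1)}=e^{qv}(1-q+qe^{-v})\le e^{qv^2/2}\le e^{2q\lambda^2}.
$$
Because $qNb_T^2\le a^2$, the product has $L^4$ norm at most $C(T/t)^a$. Lemma 1, (5) and Hölder's inequality give
$$
\big(\mathbb E\|\Delta_T\|^2\big)^{1/2}
\le C\sqrt{qN}\Big(b_T+\sum_{\tau<t\le T}\frac{b_t}{t}\Big(\frac Tt\Big)^a\Big)
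\le C\omega\sqrt{\frac{qN}p}\Big(1+\sum_{t>\tau}\frac1t\Big(\frac\tau t\Big)^{a/2}\Big).
$$
The last sum is at most $1+2/a$. ∎

### A.2 Proof of Proposition 2

Assume $k<T$, and keep the first $k$ steps. For $k<t\le T$, put $\varphi(t)=k(k/t)^a<k$. Then $\varphi(T)=\sqrt k\,(k/k_*)^{a+1/2}\ge1$. Partition these times into intervals
$$
I_l=\{t:\lfloor\varphi(t)\rfloor=l\},\qquad l=k-1,k-2,\dots,\lfloor\varphi(T)\rfloor.
$$
If $I_l$ has endpoints $t_1\le t_2$, its total step size satisfies
$$
\mu_l:=\sum_{t\in I_l}\eta_t\le\frac a{t_1}+\ln\frac{\varphi(t_1)}{\varphi(t_2)}\le\frac{1+a}{l}.
$$
The new schedule replaces each interval with $\mu_l>0$ by one step of size $\mu_l$. To choose its index, draw $u\in I_l$ with probability $\eta_u/\mu_l$, independently across intervals, and use $i_u$.

Let $h^{(l)}$ be the original iterate just before $I_l$. Lemma 1 applies to the difference between the two runs at the ends of the intervals, with
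$$
e_l=\sum_{t\in I_l}\eta_t\nabla F(h_{t-1},z_{i_t})-\mu_l\nabla F(h^{(l)},z_{i_u}).
$$
These errors are independent, and $\|e_l\|\le2\mu_l$. The original run moves by at most $\mu_l$ during $I_l$, so smoothness gives $\|\mathbb Ee_l\|\le\mu_l^2$. Consequently,
$$
\mathbb E\Big\|\sum_{l'\ge l}e_{l'}\Big\|\le\sum_{l'\ge l}\mu_{l'}^2+2\Big(\sum_{l'\ge l}\mu_{l'}^2\Big)^{1/2}\le\frac C{\sqrt l}.
$$
The product of the expansion factors after $I_l$ is at most $(T/t_2)^a\le(l+1)/\varphi(T)$. The expected final distance is therefore at most
$$
\frac C{\sqrt{\varphi(T)}}+\sum_{l=1}^{k-1}\frac Cl\cdot\frac1{\sqrt l}\cdot\frac{l+1}{\varphi(T)}
\le\frac{C\sqrt k}{\varphi(T)}=C(k_*/k)^{a+1/2}.
$$
Some realization of the indices meets this bound. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 1

Fix $\theta$ and write $h=A(S,\theta)$. Since $|G|\le1$, we may assume $p\le n$. Put $\gamma=(4+a)/(4+2a)<1$.

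**Lemma 2.** *If $|I|=N$ and $\omega_i<\omega\le1$ on $I$, then*
$$
\Big\|\sum_{i\in I}\bar L(h,z_i)\Big\|_p\le C\big(N\omega^\gamma+\sqrt{Np}\big).
$$

*Proof.* This is immediate if $N<2p$. Otherwise, put $m_j=2^jp$ for $0\le j\le k$, where $k$ is the largest integer with $m_k\le\min\{N/2,p/\omega^2\}$. Then $k\le2\log_2(1/\omega)$.

Draw independent uniform variables $U_i\in[0,1]$, and define nested sets $B_j=\{i\in I:U_i\le m_j/N\}$. Let $h^j=h^{B_j}$, with dropping probability $m_j/N$. Define the following functions of $S$:
$$
\Xi=\frac1N\sum_{i\in I}\bar L(h,z_i),\qquad
\Xi_j=\frac1{m_j}\mathbb E_U\sum_{i\in B_j}\bar L(h^j,z_i).
$$
Since $\Xi=m_0^{-1}\mathbb E_U\sum_{i\in B_0}\bar L(h,z_i)$ and $\mathbb E|B_0|^2\le2m_0^2$, Proposition 1 and Cauchy–Schwarz give, for every $S$,
$$
|\Xi-\Xi_0|\le\frac2{m_0}\mathbb E_U\big[|B_0|\,\|h-h^0\|\big]\le C\omega.
$$

Given $B_{j+1}$, each of its elements lies in $B_j$ with probability $1/2$. Hence $\Xi_j-\Xi_{j+1}=\mathbb E_U[D_jY_j]/m_j$, where
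$$
D_j=\|h^j-h^{j+1}\|,\qquad
Y_j=\frac1{D_j}\sum_{i\in B_j}\big(\bar L(h^j,z_i)-\bar L(h^{j+1},z_i)\big),
$$
and $Y_j=0$ if $D_j=0$. Proposition 1 gives $\mathbb E_UD_j^2\le C\omega^2m_j/p$ for every $S$.

Condition on $U$ and on the examples outside $B_j$. Both hypotheses are then fixed, so $Y_j$ is a sum of independent, centered terms bounded by 2. By Hoeffding's inequality, its $L^p$ norm over $S$ is at most $C\sqrt{p|B_j|}$. Minkowski's inequality in $L^{p/2}$ yields
$$
\big\|(\mathbb E_UY_j^2)^{1/2}\big\|_p\le C\sqrt{pm_j}.
$$
Cauchy–Schwarz over $U$ now gives $\|\Xi_j-\Xi_{j+1}\|_p\le C\omega$.

The same conditioning shows that $\|\Xi_k\|_p\le C\sqrt{p/m_k}\le C(\omega+\sqrt{p/N})$. Sum these bounds and use $(k+2)\omega\le C\omega^\gamma$. ∎

The function $x\mapsto\min\{1,x^\gamma\}$ is subadditive, and $\gamma(1+a/2)=1+a/4$. Therefore
$$
\sum_{i=1}^n\min\{1,\omega_i^\gamma\}\le\sum_{t\ge1}\min\{1,(\tau(p)/t)^{1+a/4}\}\le C\tau(p).\tag{6}
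$$
In particular, the indices with $\omega_i\ge1$ contribute at most $C\tau(p)$ to $n|G|$.

Let $l\ge0$ be the least integer with $2^{-l}\le\sqrt{p/n}$. Split the remaining indices into groups $\{2^{-j-1}\le\omega_i^\gamma<2^{-j}\}$ for $0\le j<l$, and a last group $\{\omega_i^\gamma<2^{-l}\}$. Denote their sizes by $N_0,\dots,N_l$. By Lemma 2, their total contribution to $n\|G\|_p$ is at most
$$
C\sum_{j\le l}\big(N_j2^{-j}+\sqrt{N_jp}\big)\le C\sum_{j\le l}\big(N_j2^{-j}+p2^j\big)\le C\big(\tau(p)+\sqrt{np}\big).
$$
The last step uses (6) for $j<l$, together with $N_l2^{-l}\le\sqrt{np}$. ∎

### B.2 Proof of Theorem 2

Let $k_j=2^j\lceil k_*\rceil$, stopping at the first $j$ with $k_j\ge T$. Fix one index sequence for $A_{k_j}$ and one for $A_{k_{j+1}}$. Their outputs $h'$ and $h''$ depend on at most $6k_j$ examples. Condition on those examples and apply Hoeffding's inequality to the others. With probability at least $1-2e^{-x}$,
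$$
\Big|\frac1n\sum_i\big(\bar L(h',z_i)-\bar L(h'',z_i)\big)\Big|
\le C\|h'-h''\|\Big(\min\Big\{1,\frac{6k_j}n\Big\}+\sqrt{\frac xn}\Big).\tag{7}
$$
Take $x=6k_j\ln n+\ln(2^{j+3}/\delta)$. Then (7) holds for all levels and all pairs of sequences with probability at least $1-\delta/2$. The same argument, using $|\bar L|\le1$, shows that with probability at least $1-\delta/2$, every output of $A_{k_0}$ has absolute generalization error at most $C\sqrt{(K_*+\ln(1/\delta))/n}$.

For any $\theta$, Proposition 2 supplies an approximation at every level, and the last one is exact. The approximations at levels $j$ and $j+1$ are within $C2^{-j(a+1/2)}$ of each other. Telescoping, and using $\min\{1,v\}\le\sqrt v$, we obtain
$$
|G(S,\theta)|\le C\sum_{j\ge0}2^{-j(a+1/2)}\sqrt{\frac{2^jK_*+\ln(1/\delta)}n}.
$$
Since $a>0$, summing the series proves the claim. ∎

### B.3 Proof of Theorem 3

By Theorem 1 and Markov's inequality, there is a constant $C'\ge1$ such that, under $\mathbb D^n\times\mathbb P$,
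$$
\Pr\{|G|>C'\rho(p)\}\le e^{-2p}\qquad(p\ge2).
$$
Let $Y(S,\theta)=\min\{p\ge2:|G(S,\theta)|\le C'\rho(p)\}$. Then $\Pr\{Y>p\}\le e^{-2p}$ for $p\ge2$, so $\mathbb Ee^Y\le e^2+e^{-2}<8$.

With probability at least $1-\delta/2$ over $S$, we thus have $\mathbb E_{\mathbb P}e^Y\le16/\delta$. On this event, the Donsker–Varadhan inequality [5] and the concavity of $\rho$ give, for every $\mathbb Q$,
$$
\mathbb E_{\mathbb Q}|G|\le C'\rho(\mathbb E_{\mathbb Q}Y)\le C'\rho\big(\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln(16/\delta)\big).
$$
Taking the better of this bound and Theorem 2, applied with $\delta/2$, proves (2).

For (3), we use the pointwise change of measure of [1, 3]. We have
$$
\mathbb E_S\,\mathbb E_{\theta\sim\mathbb Q_S}\Big[e^Y\frac{\mathbb P(\theta)}{\mathbb Q_S(\theta)}\Big]\le8.
$$
Thus $Y\le\ln(\mathbb Q_S(\theta)/\mathbb P(\theta))+\ln(16/\delta)$ with probability at least $1-\delta/2$. Combine this with Theorem 2 in the same way. ∎

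## C Proofs from Section 5

### C.1 Proof of Proposition 3

We need a smooth interpolant whose gradient vanishes on a prescribed set. The construction is the regularization of Lasry and Lions [9]. We also use the standard fact that a nonnegative $\beta$-smooth function $f$ on Euclidean space satisfies $\|\nabla f\|^2\le2\beta f$.

**Lemma 3.** *Let $\Omega\subseteq\mathbb R^m$, and suppose $u:\Omega\to[0,1]$ satisfies $|u(x)-u(x')|\le\|x-x'\|^2/\nu^2$. There is a $(4/\nu^2)$-smooth, $(3/\nu)$-Lipschitz function $\chi:\mathbb R^m\to[0,1]$ with $\chi=u$ and $\nabla\chi=0$ on $\Omega$. It vanishes at distance at least $\nu$ from $\{u>0\}$.*

*Proof.* Rescale so that $\nu=1$, and put
$$
f(y)=\Big(\sup_{x\in\Omega}\big[u(x)-\|x-y\|^2\big]\Big)_+,\qquad
\chi(x)=\inf_y\big[f(y)+2\|x-y\|^2\big].
$$
The function $\chi-2\|\cdot\|^2$ is an infimum of affine functions, so it is concave. The function
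$$
\chi(x)+2\|x\|^2=\inf_y\big[f(y)+\|y\|^2+\|2x-y\|^2\big]
$$
is convex, because the expression in brackets is jointly convex. These two properties imply that $\chi$ is differentiable and 4-smooth.

We have $0\le\chi\le f\le1$, which gives the support claim and $\|\nabla\chi\|^2\le8$. On $\Omega$, the hypothesis gives $f=u$. For $x\in\Omega$ and any $x'$, the inequality $\|x-y\|^2\le2\|x-x'\|^2+2\|x'-y\|^2$ implies $\chi(x')\ge u(x)-2\|x-x'\|^2$. Hence $\chi(x)=u(x)$ and $\nabla\chi(x)=0$. ∎

**Detecting the code.** The hypothesis is $h=(x,y)\in\mathbb R^{\mathcal Z}\times\mathbb R^J$, and $h_0=0$. Set
$$
b=\frac1{40},\qquad w=\frac b{1+a},\qquad \alpha=\frac{wa}s,\qquad
\nu=\alpha\sqrt{\frac r{32}}\le\frac b5,\qquad \kappa=\frac1{32+a}.
$$
Let $\Omega$ be the set of $x$ with no coordinate in $(\alpha/2,\alpha)$. For $x\in\Omega$, put $X(x)=\{z:x_z\ge\alpha\}$ and
$$
u_j(x)=\big(1-8\,d_H(X(x),\mathcal C_j)/r\big)_+,
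$$
where the distance to an empty family is infinite. Any $x,x'\in\Omega$ satisfy
$$
\|x-x'\|^2\ge\frac{\alpha^2}4d_H(X(x),X(x'))=\frac{8\nu^2}r\,d_H(X(x),X(x')).
$$
Lemma 3 therefore extends each $u_j$ to a function $\chi_j$.

If $u_j(x)>0$ and $u_{j'}(x')>0$ with $j\ne j'$, then $d_H(X(x),X(x'))>3r/4$, so $\|x-x'\|>\sqrt6\,\nu$. The supports of the $\chi_j$ are consequently at positive distance from one another.

**The objective.** Define four scalar functions, each zero sufficiently far to the left, by
$$
\begin{aligned}
W'(v)&=\min\{w,(w+v/2)_+\},\\
U'(v)&=\big(\min\{\nu,\;v+\nu,\;3\nu-v\}\big)_+,\\
\Phi'(v)&=\big(\min\{\max\{(v-\nu)/2,\;v-2\nu\},\;b,\;(7b-v)/2\}\big)_+,\\
\Psi'(v)&=(b-|v-3b|)_+.
\end{aligned}
$$
They respectively record an example, start the coordinate $y_j$ moving, amplify it, and read the $j$-th sign. Let
$$
V(h,z)=W(x_z)+\sum_{j=1}^J\Big[\kappa\chi_j(x)U(y_j)+\Phi(y_j)+\tfrac12\sigma_j(z)\Psi(y_j)\Big].
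$$
Since $\Phi'=b$ on the support $[2b,4b]$ of $\Psi'$, the functions $\Phi\pm\Psi/2$ are nondecreasing. Thus $V\ge0$.

All gradients here are locally Lipschitz, so it suffices to bound Hessians almost everywhere. We have $W''\in[0,1/2]$. Also, $(\Phi\pm\Psi/2)''$ lies in $[-1/2,1]$, and lies in $[0,1/2]$ below $3\nu$. Locally, at most one coupling term $\kappa\chi_jU$ is nonzero. Since $0\le U\le3\nu^2$, $|U'|\le\nu$ and $|U''|\le1$, its Hessian has norm at most $\kappa(12+3+1)\le1/2$.

A coordinate with $y_j>3\nu$ has $U'=U''=0$, so it forms its own diagonal block, with entry in $[-1/2,1]$. On the remaining coordinates, the Hessian is a diagonal matrix with entries in $[0,1/2]$ plus a matrix of norm at most $1/2$. Hence
$$
-\tfrac12I\preceq\nabla^2V\preceq I,\qquad\|\nabla V\|^2\le2V.\tag{8}
$$

To make the objective bounded, put $v_0=10b^2$ and define
$$
\Gamma(0)=0,\qquad\Gamma'(v)=\min\big\{1,\big(1-\tfrac14\ln(v/v_0)\big)_+\big\},\qquad L=F=1-\Gamma(V).
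$$
The derivative $\Gamma'$ vanishes beyond $e^4v_0<1/2$. Thus $F\in[0,1]$, and (8) gives $\|\nabla F\|\le1$. Since $-1/(4v)\le\Gamma''(v)\le0$, (8) also gives
$$
-I\preceq\Gamma'(V)\nabla^2V+\Gamma''(V)\nabla V\nabla V^\top\preceq I.
$$
The problem is therefore admissible.

**The trajectory.** Assume conditions 1 and 2. We follow gradient ascent on $V$ and verify below that $V\le v_0$ throughout, for every $z$. This shows that the trajectory is also that of SGD on $F$.

By induction, after $t$ steps,
$$
x_z=w\sum_{u\le t:\,z_{i_u}=z}\eta_u.
$$
Indeed, this point lies in $\Omega$ by condition 2, so all $\nabla\chi_{j'}$ vanish there, and $W'(x_z)=w$. For $t\ge s$, we have $X(x)=X$. From then on, $\chi_j=1$ and every other $\chi_{j'}$ is zero.

During the first $s$ steps, every coordinate of $y$ stays in $[0,\kappa a\nu]\subseteq[0,\nu]$, where $\Phi'=\Psi'=0$. Afterwards only $y_j$ moves. Its increment divided by $\eta_t$ is nonnegative, and is at least
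$$
\kappa\nu\ \text{ on }[0,3\nu],\qquad y_j-2\nu\ \text{ on }[3\nu,b+2\nu],\qquad b/2\ \text{ on }[b+2\nu,4b].
$$
On the middle interval, $y_j-2\nu$ is multiplied by at least $1+\eta_t\ge e^{\eta_t-\eta_t^2}$. For $t>s$, we have $\eta_t\le1$ and $\sum_{t>s}\eta_t^2\le a$. So $y_j$ reaches $4b$ once the step sizes after time $s$ sum to
$$
(3/\kappa+1)+(\ln(b/\nu)+a+1)+7\le\ln(s/\sqrt r)+C.
$$
Schedule (4) supplies at least $a\ln(T'/(3\Lambda s))\ge\ln(s/\sqrt r)+a\ln(C_1/3)$, which is enough for large $C_1$.

The increment of $y_j$ is at most $2b$ below $5b$, and at most $(7b-y_j)/2$ on $[5b,7b]$. Thus $y_j\le7b$ always. Also $x_z\le2wa$, so $W(x_z)=w^2+wx_z\le b^2$. It follows that
$$
V\le b^2+3\kappa\nu^2+7b^2+b^2/2<v_0,
$$
as required.

At the end, $\Psi(y_j)=b^2$. Up to a term independent of $z$, the loss is therefore $-wx_z-b^2\sigma_j(z)/2$. Hence
$$
G(S,\theta)=w\Big(\frac1n\sum_ix_{z_i}-\frac1{|\mathcal Z|}\sum_zx_z\Big)+\frac{b^2}{2n}\sum_i\sigma_j(z_i).
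$$
The first term is nonnegative, because $x$ is nonnegative and supported on the sample, and $|\mathcal Z|\ge n$. Finally, $b^2/2=1/3200$. ∎

### C.2 Two Probabilistic Lemmas

The first lemma collects standard estimates.

**Lemma 4.** *Let $R$ be a sum of $m$ independent uniform signs.*

*(a) $\Pr\{R\ge\sqrt m/4\}\ge1/4$.*

*(b) For integers $1\le k\le m$, $\Pr\{R\ge\sqrt{mk/8}\}\ge e^{-5k/2}$.*

*(c) If $5\le\ln J\le m$, the maximum of $J$ independent copies of $R$ is at least $\sqrt{m\ln J}/9$ with probability at least $1-e^{-\sqrt J}$.*

*Proof.* For (a), it suffices by symmetry to show $\Pr\{|R|<\sqrt m/4\}\le1/2$. If $m\le16$, this event is $\{R=0\}$. Otherwise it contains at most $\sqrt m/2$ atoms, each of mass at most $1/\sqrt m$.

For (b), split the signs into $k$ blocks of size at least $m/(2k)$. By the Paley–Zygmund inequality, each block sum is at least half the square root of its size with probability at least $3/32>e^{-5/2}$. For (c), apply (b) with $k=\lfloor(\ln J)/5\rfloor$. ∎

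In both codes below, $\mathcal Z'$ includes a *tag* in $[n^3]$, which is independent of the other coordinates. The tags in $S$ are distinct with probability at least $1-1/n$.

**Lemma 5.** *There is a constant $c_1\le1/400$ with the following property. Let $\epsilon\in(0,1/2]$, and consider the problem of Proposition 3 with $\Lambda=(12+a)/\epsilon$, $s\le c_1\epsilon n^{1-\epsilon}$ and $T'\le T$. Suppose a sampler $\mathbb Q_S$ on $[n]^s$ satisfies all of the following with probability at least $0.9$, jointly over $S$ and its draws:*

- *the examples in $S$ are distinct;*
- *$\mathbb Q_S(i_1,\dots,i_s)\le\zeta n^{-s}$;*
- *$X\in\mathcal C_j$ for some $j$ with $\sum_i\sigma_j(z_i)\ge v$.*

*Then, with probability at least $1/2$ over $S$, we have $\mathbb P\{G(S,\theta)\ge v/(3200n)\}\ge1/(2\zeta)$.*

*Proof.* By Markov's inequality, with probability at least $1/2$ over $S$, the listed event has $\mathbb Q_S$-probability at least $0.8$. For such $S$, its probability under uniform sampling is at least $0.8/\zeta$.

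It remains to check condition 2, which concerns only the later indices. The step sizes after time $s$ sum to at most $C\ln n$. For each $i$, the variable $\sum_{t>s}(\Lambda s\eta_t/a)\mathbf 1\{i_t=i\}$ is a sum of independent terms in $[0,1]$, with mean at most $C\Lambda s\ln n/n$. For small $c_1$, the Chernoff bound shows that it exceeds $\Lambda/2$ with probability at most
$$
\Big(\frac{2eCs\ln n}n\Big)^{\Lambda/2}\le\big(\epsilon\ln n\cdot n^{-\epsilon}\big)^{\Lambda/2}\le n^{-\epsilon\Lambda/4}\le n^{-3}.
$$
So condition 2 holds with probability at least $1-n^{-2}$, independently of the first $s$ indices. Apply Proposition 3. ∎

### C.3 Proof of Theorem 4

Put $p=\min\{K,K_*\}\ge1$ and
$$
g_1=\epsilon\min\{\sqrt{p/n},\,n^{-\epsilon}\},\qquad g_2=\epsilon\min\{\tau(p)/n,\,n^{-\epsilon}\}.
$$
It suffices to attain error $c\max\{g_1,g_2\}$ with $\mathbb P$-probability at least $e^{-p}$.

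The constant problem $L=F=(1-z)/2$, with $z$ a uniform sign, has $G=\sum_iz_i/(2n)$ for every $\theta$. By Lemma 4(a), it handles the case $\max\{g_1,g_2\}\le C_0/\sqrt n$, for any constant $C_0$. This includes all bounded $n$. For large $n$, replacing $\epsilon<1/\ln n$ by $1/\ln n$ decreases the target by at most a factor $e$.

We may thus assume that $n$ is large, $\epsilon\ge1/\ln n$, and $\max\{g_1,g_2\}>C_0/\sqrt n$. We choose small constants $c_2,c_3$ below, and choose $C_0$ last. In both cases, $\Lambda=(12+a)/\epsilon$.

**Case 1: $g_2\ge8g_1/c_2$.** Let $\mathcal Z'=[n^3]$, and set
$$
s=\lfloor c_2ng_2\rfloor,\quad J=\lceil e^{s/200}\rceil,\quad
k=\begin{cases}\lfloor\epsilon p\rfloor,&\epsilon p\ge130,\\0,&\text{otherwise},\end{cases}
\quad r=\max\{1,k/2\}\ge\frac{\epsilon p}{130}.
$$
For $c_2\le c_1$ and large $C_0$, we have $3600\sqrt n\le s\le c_1\epsilon n^{1-\epsilon}$. Since $g_1<g_2$, we have $g_1=\epsilon\sqrt{p/n}$ and $p\le n$. Therefore $s\ge4ng_1\ge4k$. Since $s\le c_2\epsilon\tau(p)$,
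$$
(C_1\Lambda)^a\frac{s^{1+a}}{\sqrt r}\le Cc_2^{1+a}\sqrt\epsilon\,T^a\le T^a
$$
for small $c_2$. Hence $T'\le T$.

*The code.* The *score* of $j$ on $X$ is $\sum_{z\in X}\sigma_j(z)$. Put $X\in\mathcal C_j$ if $j$ is the first index of maximal score and leads every other index by at least $k/2$. These families are disjoint. Passing from $\mathcal C_j$ to $\mathcal C_{j'}$ changes the difference of the two scores by at least $k$, while adding or removing one example changes it by at most 2. The code is thus $r$-separated.

*The sampler.* Draw $s-k$ indices uniformly. Let $I$ be the set of indices drawn, $m=|I|$ and $R_j=\sum_{i\in I}\sigma_j(z_i)$. Let $j^*$ be the first maximizer and $R=R_{j^*}$. Draw the next $k$ indices uniformly without replacement from
$$
I_+=\{i\notin I:\sigma_{j^*}(z_i)=1\}.
$$
If this set is too small, draw arbitrarily.

The expected number of repeated draws is at most $s^2/n$. Hence $m\ge s/2$ except with probability $4s/n\le0.01$. Given such an $I$, the $R_j$ are independent sums of $m$ signs. Lemma 4(c) and Hoeffding's inequality give
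$$
s/180\le R\le m/3
$$
except with probability $e^{-\sqrt J}+Je^{-m/18}\le0.02$. The examples outside $I$ are independent of $j^*$. By Chebyshev's inequality, $\sum_{i\notin I}\sigma_{j^*}(z_i)\ge-10\sqrt n$ except with probability $0.01$. On these events,
$$
\sum_{i=1}^n\sigma_{j^*}(z_i)\ge\frac s{360},\qquad|I_+|\ge\frac n3,
$$
and the likelihood ratio to uniform sampling is at most $(n/(n/3-k))^k\le4^k$.

*The lead.* If $k=0$ and the examples are distinct, then $X\in\mathcal C_{j^*}$. Suppose $k\ge130$. Although there are exponentially many competing signs, we claim that, given $I$,
$$
\mathbb E\Big[\mathbf 1\{R\le m/3\}\sum_{j\ne j^*}e^{R_j-R}\Big]\le6.\tag{9}
$$
Let $R^{-j}=\max_{j'\ne j}R_{j'}$. It is independent of $R_j$, and equals $R$ when $j\ne j^*$. The mass function $\pi$ of a sum of $m$ signs satisfies $\pi(v-2)\le3\pi(v)$ for $v\le m/2$. Since $m/3+2\le m/2$, for every integer $l\ge0$ we have
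$$
\Pr\{R_j=R^{-j}-2l,\;R^{-j}\le m/3\}\le3^{l+1}\Pr\{R_j=R^{-j}+2\}.
$$
The events on the right are disjoint as $j$ varies. So the left side of (9) is at most $\sum_{l\ge0}3^{l+1}e^{-2l}<6$.

The $k$ steered draws raise the score of $j^*$ to $R+k$. Their other signs were not inspected and remain independent and uniform. By the Chernoff bound, an index $j\ne j^*$ finishes above $R+k/2$ with conditional probability at most
$$
e^{R_j-R-k/2}(\cosh1)^k\le e^{R_j-R}e^{-k/20}.
$$
By (9), the additional failure probability is at most $6e^{-k/20}\le0.01$.

Including tag collisions, the total failure probability is below $0.1$. Lemma 5 applies with $v=s/360$ and $\zeta=4^k$. The resulting error is at least $cg_2$. Its probability is at least $4^{-k}/2\ge e^{-p}$, since $p\ge1$ and either $k=0$ or $130\le k\le p/2$.

**Case 2: $g_2<8g_1/c_2$.** It suffices to attain error $cg_1$. Put $N_0=200^4$ and
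$$
H=c_3ng_1^2=c_3\epsilon^2\min\{p,n^{1-2\epsilon}\}.
$$
By taking $C_0$ large, we ensure $e^H\ge N_0$. Set
$$
N=\big\lceil\min\{e^H,N_0n^\epsilon\}\big\rceil,\qquad s=\lceil H/\ln N\rceil,\qquad J=\lfloor N^{s/4}\rfloor,\qquad r=s/2.
$$
Then $H\le s\ln N\le3H$, $J\ge200$ and $H/8\le\ln J\le n$. Either $s=1$ or $N\ge n^\epsilon$, so $p\le k_*\ln n$ implies
$$
s\le1+c_3\epsilon\min\{k_*,n^{1-2\epsilon}\}.
$$
The assumption $T\ge\sqrt n$ gives $\epsilon k_*\ge n^{a/(1+2a)}/\ln n$, which is large. For small $c_3$ and large $n$, it follows that
$$
s\le2c_3\epsilon k_*,\qquad s\le c_1\epsilon n^{1-\epsilon},\qquad sN\le2N_0(\sqrt n+c_3n)\le n/400.
$$
The first inequality gives $(C_1\Lambda)^as^{1+a}/\sqrt r\le Cc_3^{a+1/2}T^a\le T^a$. Hence $T'\le T$.

*The code.* Let $\mathcal Z'=[N]^J\times[n^3]$. Call an example *$j$-marked* if its $j$-th coordinate in $[N]^J$ equals 1. Let $\mathcal C_j$ consist of the sets of exactly $s$ examples, all $j$-marked, of which at most $s/2$ are $j'$-marked for each $j'\ne j$. At least $s/2$ members of such a set are absent from any set in $\mathcal C_{j'}$, so the code is $r$-separated.

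*The sampler.* Let $j^*$ be the first maximizer of $\sum_i\sigma_j(z_i)$. By Lemma 4(c), this sum is at least $v=\sqrt{n\ln J}/9$ except with probability $0.01$. The marks are independent of the signs. By Chebyshev's inequality, at least $n/(2N)$ examples are $j^*$-marked, except with probability $4N/n\le0.01$.

Draw $s$ of these examples uniformly without replacement, drawing arbitrarily if there are too few. On the preceding event, the likelihood ratio is at most $\zeta=(4N)^s\le e^{6H}$. The other marks were not inspected. The probability that some other mark occurs more than $s/2$ times is therefore at most
$$
J2^sN^{-s/2}\le(2N^{-1/4})^s\le0.01.
$$
Lemma 5 gives error at least $c\sqrt{H/n}\ge c'g_1$, with probability at least $e^{-6H}/2\ge e^{-p}$ when $c_3\le1/7$. ∎

### C.4 Proof of Corollary 1

Let $\ell=\ln(1/\delta)\ge3$. If $\ell-2\le K_*$, apply Theorem 4 with $K=\ell-2\ge\ell/3$. The joint probability is at least $e^{-K}/4>\delta$, and $\rho(K)\ge\rho(\ell)/3$ by concavity.

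Otherwise $\ell\ge k_*$, so $\tau(\ell)\le\ell$ and $\rho(\ell)\le2\min\{1,\sqrt{\ell/n}\}$. Use the constant problem from Appendix C.3, and apply Lemma 4(b) with $k=\min\{n,\lfloor\ell/3\rfloor\}$. ∎
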